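\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KG}{\mathcal K_G}
\newcommand{\KK}{\mathcal K_K}
\newcommand{\kri}{\kappa_{\mathrm{Kri}}}
\newcommand{\IQP}{\mathrm{IQP}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\title{Bounding Grothendieck's and Korenblum's Constants by Hand\\
via Random Rotations and Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent explicit bounds on the constants of Grothendieck and Korenblum depend on
interval arithmetic. We give short, self-contained proofs of the two bounds
obtained by Saha et al.\ through AI-guided proof refinement, and neither proof
needs a computer. For the real Grothendieck constant we prove
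\[
  \KG\le \frac{\pi}{2\log(1+\sqrt2)}-10^{-17}
\]
by adding a small random rotation to Krivine's rounding. The angle has a rational
characteristic function, and no perturbed correlation function has to be
inverted. For Korenblum's constant we prove
\[
  \KK\ge \tfrac12,
\]
which implies their bound $0.356565$. This proof starts from an idea of
Wikstr\"om and replaces his numerical positivity check with a second duality and
an alternating sum. Stronger computer-assisted bounds are known for both
constants.
\end{abstract}

\section{Introduction}

The known bounds on several classical constants improved quickly during 2026.
Most of the new proofs end in a certificate that only a machine can check. Such a
proof establishes an inequality, but it can leave the reason for the inequality
out of sight.

Two examples are the bounds of Saha et al.~\cite{source}. For a real matrix
$A=(a_{ij})$, put
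\[
  \IQP(A)=\max_{x_i,y_j\in\{\pm1\}}\sum_{i,j}a_{ij}x_iy_j,
  \qquad
  \SDP(A)=\max_{u_i,v_j}\sum_{i,j}a_{ij}\langle u_i,v_j\rangle,
\]
where $u_i,v_j$ range over Euclidean unit vectors of any dimension.
\emph{Grothendieck's constant} $\KG$ is the least $K$ such that
$\SDP(A)\le K\cdot\IQP(A)$ for all $A$. Next, the Bergman space $A^2$ consists of
the holomorphic functions $f=\sum f_nz^n$ on the unit disk $\mathbb D$ with
\[
  \|f\|_{A^2}^2=\frac1\pi\int_{\mathbb D}|f|^2\,dx\,dy
  =\sum_{n\ge0}\frac{|f_n|^2}{n+1}<\infty .
\]
\emph{Korenblum's constant} $\KK$ is the supremum of the radii $\rho<1$ such that,
for $f,g\in A^2$, the inequality $|f|\le|g|$ on $\rho<|z|<1$ forces
$\|f\|_{A^2}\le\|g\|_{A^2}$. Writing $\kri=\pi/(2\log(1+\sqrt2))$ for Krivine's
bound, the results of \cite{source} are $\KG\le\kri-10^{-17}$ and
$\KK\ge0.356565$.

A proof by hand faces one obstacle in each problem. For $\KG$, the usual approach
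replaces hyperplanes by curved partitions. The resulting correlation function has
no convenient closed form, and one has to control the Taylor series of its
inverse. For $\KK$, the existing arguments end with an integral or a density
whose size or sign is checked numerically.

Our approach is to choose objects for which these steps become algebra with
rational functions. For $\KG$ we keep the hyperplanes and rotate the vectors by
random angles. For $\KK$ we interpolate the sequence $n+1$, which a telescoping
sum can do, and then pass to the Bergman weights $1/(n+1)$ by duality.

\subsection{Contributions}

\paragraph{Grothendieck's constant.}
We recover the bound of \cite{source} from one fourth-order expansion and one
estimate of an explicit power series.

\begin{theorem}\label{thm:G}
$\KG\le\kri-10^{-17}$.
\end{theorem}

\paragraph{Korenblum's constant.}
We obtain a larger radius than \cite{source}. The numerical content of the proof
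is essentially the inequality $\frac58+\frac13<1$.

\begin{theorem}\label{thm:K}
If $f,g\in A^2$ and $|f(z)|\le|g(z)|$ for $\frac12<|z|<1$, then
$\|f\|_{A^2}\le\|g\|_{A^2}$. Hence $\KK\ge\frac12>0.356565$.
\end{theorem}

Table~\ref{tab:history} compares these results with earlier ones. We prove every
lemma that we use, including those due to others.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Author (year) & Bound & Computer certificate\\
\midrule
Krivine (1979) \cite{krivine} & $\KG\le\kri=1.78221\ldots$ & no\\
Braverman et al.\ (2011) \cite{bmmn} & $\KG<\kri$ & no\\
Saha et al.\ (2026) \cite{source} & $\KG\le\kri-10^{-17}$ & yes\\
Li et al.\ (2026) \cite{li} & $\KG\le\kri-6.039\cdot10^{-5}$ & yes\\
Peng (2026) \cite{peng} & $\KG<1.7799$ & yes\\
This paper & $\KG\le\kri-10^{-17}$ & no\\
\midrule
Saha et al.\ (2026) \cite{source} & $\KK\ge0.356565$ & yes\\
Wikstr\"om (2026) \cite{wik1} & $\KK\ge0.4263$ & yes\\
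Wikstr\"om (2026) \cite{wik2} & $\KK\ge0.52755$ & yes\\
This paper & $\KK\ge1/2$ & no\\
\bottomrule
\end{tabular}
\caption{Selected bounds on the two constants.}
\label{tab:history}
\end{table}

\section{A Framework of Rotations and Weights}

For a power series $F(t)=\sum_{m\ge0}F_mt^m$, write $\|F\|=\sum|F_m|$. The series
of finite norm form a Banach algebra, so $\|FG\|\le\|F\|\,\|G\|$. Throughout,
\[
  c=\log(1+\sqrt2)\in(0.88,\,0.882),\qquad \tau=\tan(ct).
\]
We have $\sinh c=1$, $\cosh c=\sqrt2$ and
$c/2<\frac12-\frac1{24}<\arctan\frac12$. Since the Taylor coefficients of the
tangent are nonnegative,
\begin{equation}\label{eq:norms}
  \|\sin(ct)\|=1,\qquad \|\cos(ct)\|=\sqrt2,\qquad
  \|\tan(ct/2)\|<\tfrac12,\qquad \|\tau\|<\tfrac43 .
\end{equation}

\subsection{Motivating Example: A negative fourth moment}

This subsection is heuristic and is not used in the proofs. Krivine replaces each
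inner product $t$ by $\sin(ct)$, which is possible because $\|\sin(ct)\|\le1$.
Hyperplane rounding then takes the arcsine and returns $ct$, up to the factor
$2/\pi$. The coefficients of $\sin(ct)$ alternate in sign, and every odd series
$F$ with these signs has $\|F\|=F(\ii)/\ii$. So a second rounding scheme, with
output $H(t)$ in place of $ct$, should be worth mixing in if $H(\ii)/\ii>c$.

Suppose that we multiply $\sin(ct)$ by $\cos\Theta$ before rounding, where
$\Theta$ is a small random angle. At $t=\ii$ the output, divided by $\ii$, is
formally the mean of
\[
  \operatorname{arcsinh}(\cos\Theta)
  =c-\frac{\Theta^2}{2\sqrt2}-\frac{\Theta^4}{48\sqrt2}+\cdots .
\]
This looks like a loss. However, the law of $\Theta$ may depend on $t$. For the
angle constructed next, $\E\Theta^2=4\lambda(1+t^2)$ and
$\E\Theta^4=24\lambda^2(3+10t^2+3t^4)$. At $t=\ii$ these polynomials equal $0$ and
$-96\lambda^2$, which predicts a gain of $\sqrt2\,\lambda^2$.

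\subsection{Hyperplane Rounding with Random Rotations}

Fix a matrix $A$ and unit vectors $u_i,v_j$ attaining $\SDP(A)$. Put
$t_{ij}=\langle u_i,v_j\rangle$ and $L(F)=\sum a_{ij}F(t_{ij})$, so that
$L(t)=\SDP(A)$. The first lemma is Krivine's construction \cite{krivine} with an
extra planar factor.

\begin{lemma}\label{lem:round}
For every real power series $F$ with $\|F\|\le1$ and all real $\alpha_i,\beta_j$,
\[
  \sum_{i,j}a_{ij}\arcsin\bigl(F(t_{ij})\cos(\alpha_i+\beta_j)\bigr)
  \le\frac\pi2\,\IQP(A).
\]
\end{lemma}

\begin{proof}
Let $e=(1-\|F\|)^{1/2}$. The unit vectors
\[
  (e,0)\oplus\bigoplus_m|F_m|^{1/2}u_i^{\otimes m},
  \qquad
  (0,e)\oplus\bigoplus_m\operatorname{sgn}(F_m)|F_m|^{1/2}v_j^{\otimes m}
\]
have inner product $F(t_{ij})$. Tensoring them with $(\cos\alpha_i,\sin\alpha_i)$
and $(\cos\beta_j,-\sin\beta_j)$ multiplies it by $\cos(\alpha_i+\beta_j)$. Let
$x_i,y_j$ be the signs of the inner products of the resulting vectors with a
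standard Gaussian vector in their span. Two unit vectors with inner product $s$
receive different signs with probability $\frac1\pi\arccos s$, so the product of
their signs has mean $\frac2\pi\arcsin s$. Now take expectations in
$\sum a_{ij}x_iy_j\le\IQP(A)$.
\end{proof}

Let $X,Y$ be independent, each the difference of two independent exponential
variables of mean one. Their characteristic function is $1/(1+s^2)$. For
$\lambda>0$ and $t\in[-1,1]$, define
\[
  \Theta_t=\sqrt\lambda\,\bigl((1+t)X+(1-t)Y\bigr),
  \qquad
  H(t)=\E\arcsin\bigl(\sin(ct)\cos\Theta_t\bigr).
\]

\begin{lemma}\label{lem:H}
$L(H)\le\frac\pi2\,\IQP(A)$.
\end{lemma}

\begin{proof}
Take independent standard Gaussian vectors $G_1,\dots,G_4$ and set
\[
  \theta(u)=\frac{\sqrt\lambda}{2}
  \bigl(\langle G_1,u\rangle^2+\langle G_2,u\rangle^2
       -\langle G_3,u\rangle^2-\langle G_4,u\rangle^2\bigr).
\]
If $u,v$ are unit vectors with inner product $t$, then $u+v$ and $u-v$ are
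orthogonal, with squared lengths $2(1+t)$ and $2(1-t)$. Hence
\[
  \langle G_l,u\rangle^2+\langle G_l,v\rangle^2
  =\tfrac12\langle G_l,u+v\rangle^2+\tfrac12\langle G_l,u-v\rangle^2
\]
has the law of $(1+t)\xi_l^2+(1-t)\eta_l^2$, where $\xi_l,\eta_l$ are independent
standard normals. Half the sum of two independent squared standard normals is
exponential of mean one. So $\theta(u)+\theta(v)$ has the law of $\Theta_t$. Apply
Lemma~\ref{lem:round} with $F=\sin(ct)$, $\alpha_i=\theta(u_i)$ and
$\beta_j=\theta(v_j)$, and take expectations.
\end{proof}

\subsection{Contractive Weights on an Annulus}

Let $q=\frac14$. Fix a holomorphic function $\omega$ on the annulus
$\frac12<|z|<1$ with $|\omega|\le1$. For a weight $w\colon\mathbb Z\to(0,\infty)$
and a Laurent series $F=\sum F_nz^n$, put $\|F\|_w^2=\sum w_n|F_n|^2$. Call $w$
\emph{contractive} if $\|\omega P\|_w\le\|P\|_w$ for every Laurent polynomial
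$P$. We consider functions of the form
\begin{equation}\label{eq:Phi}
  \Phi(y)=m_0+\sum_{l\ge1}m_l\,\psi(q^ly),\qquad \psi(y)=\frac{2y}{1+2y},
\end{equation}
where $m_0>0$ and the $m_l$ are nonnegative and bounded. The next proof uses
duality twice. The first use is Wikstr\"om's kernel inequality
\cite[Theorem~1.2]{wik2}, up to the reflection $n\mapsto-n$.

\begin{lemma}\label{lem:weights}
For every such $\Phi$, the weight $n\mapsto1/\Phi(q^{-n})$ is contractive.
\end{lemma}

\begin{proof}
By Parseval's identity on $|z|=\rho$, the weight $\rho^{2n}$ is contractive for
$\frac12<\rho<1$. By Fatou's lemma, so are the weights $1$ and $q^n$. Positive
multiples and pointwise convergent sums of contractive weights are contractive.

If $w$ is contractive, then so is its \emph{dual} $w^*_n=1/w_{-n}$. To see this,
let $P,Q$ be Laurent polynomials and compute the constant term of $\omega PQ$ in
two ways:
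\[
  \Bigl|\sum_n(\omega P)_nQ_{-n}\Bigr|
  =\Bigl|\sum_nP_n(\omega Q)_{-n}\Bigr|
  \le\|P\|_{w^*}\|\omega Q\|_w\le\|P\|_{w^*}\|Q\|_w .
\]
The supremum of the left side over $\|Q\|_w\le1$ is $\|\omega P\|_{w^*}$.

The dual of $1+\frac12q^{-l}q^n$ is $\psi(q^{l+n})$. Summing over $l$ shows that
$\Phi(q^n)$ is contractive, and its dual is $1/\Phi(q^{-n})$.
\end{proof}

\section{Proofs of the Bounds}

For each constant we state the calculations that are needed and then deduce the
theorem. The calculations are carried out in Appendices~\ref{app:G}
and~\ref{app:K}.

\subsection{Case Study: The Grothendieck Constant}

\paragraph{Setup.}
Fix
\[
  \lambda=10^{-6},\qquad p=10^{-4},\qquad \delta=p\lambda^2=10^{-16},
\]
and let $M_2=2(1+t^2)$ and $M_4=3+10t^2+3t^4$. We first expand $H$ to fourth
order in the angle.

\begin{lemma}[Expansion]\label{lem:expand}
There is a real power series $\mathcal R$ with $\|\mathcal R\|\le\lambda^2/4$ such
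that, on $[-1,1]$,
\[
  H=ct-\lambda M_2\tau+\lambda^2M_4(\tau+3\tau^3)+\mathcal R .
\]
\end{lemma}

We will give the rotated scheme weight $p$, and cancel its nonlinear terms by
adjusting Krivine's series $\sin(ct)$. The main part of the adjusted series is
\[
  S=(1+p\lambda M_2)\sin(ct)-\delta B,
  \qquad B=M_4(\tau+3\tau^3)\cos(ct).
\]
The adjustment lowers the norm, which leaves room for a larger linear term.

\begin{lemma}[Norm saving]\label{lem:save}
$\|S\|\le1-\delta$.
\end{lemma}

\paragraph{Results.}
We now combine the two schemes.

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Let $D=\frac\delta4t+p(ct-H)$. By Lemma~\ref{lem:expand},
\[
  D=p\lambda M_2\tau-\delta M_4(\tau+3\tau^3)+D_0,
  \qquad D_0=\tfrac\delta4t-p\mathcal R,\qquad \|D_0\|\le\tfrac\delta2 .
\]
Since $\|M_2\|=4$ and $\|M_4\|=16$, \eqref{eq:norms} gives
$\|D\|\le\frac{16}3p\lambda+136\delta<10^{-9}$. The addition formula for the sine
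reads
\[
  \sin(ct+D)=S+D_0\cos(ct)+\sin(ct)(\cos D-1)+\cos(ct)(\sin D-D).
\]
The last two terms together have norm at most
$(\cosh\|D\|-1)+\sqrt2\,(\sinh\|D\|-\|D\|)\le\|D\|^2<\delta/100$. By
Lemma~\ref{lem:save},
\[
  \|\sin(ct+D)\|\le1-\delta+\frac{\delta}{\sqrt2}+\frac{\delta}{100}<1 .
\]
Apply Lemma~\ref{lem:round} to $F=\sin(ct+D)$ with all angles zero. Since
$|ct+D|<\pi/2$ on $[-1,1]$, this gives $L(ct+D)\le\frac\pi2\IQP(A)$. Add $p$ times
the inequality of Lemma~\ref{lem:H}. As $ct+D+pH=((1+p)c+\delta/4)\,t$, we obtain
\[
  \gamma\cdot\SDP(A)\le\frac\pi2\,\IQP(A),
  \qquad \gamma=c+\frac{\delta}{4(1+p)} .
\]
Thus $\KG\le\pi/(2\gamma)$. Finally $c\gamma<1$, so
$\frac{\pi}{2c}-\frac{\pi}{2\gamma}>\gamma-c>10^{-17}$.
\end{proof}

\subsection{Case Study: The Korenblum Constant}

\paragraph{Setup.}
In view of Lemma~\ref{lem:weights}, we want $\Phi(q^{-n})=n+1$ for $n\ge0$. It is
enough to have equality on a long initial segment and an inequality beyond it.

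\begin{lemma}[Interpolation]\label{lem:interp}
For every odd $N\ge1$ there is a function $\Phi$ of the form \eqref{eq:Phi} such
that $\Phi(q^{-n})\ge n+1$ for all $n\ge0$, with equality for $0\le n\le N$.
\end{lemma}

\paragraph{Results.}
The theorem follows by taking two limits.

\begin{proof}[Proof of Theorem~\ref{thm:K}]
If $g\equiv0$, then $f\equiv0$. Otherwise $\omega=f/g$ has only removable
singularities in $\frac12<|z|<1$, and $|\omega|\le1$ there. Fix an odd $N$, take
$\Phi$ from Lemma~\ref{lem:interp}, and put $w_n=1/\Phi(q^{-n})$. Let $P$ be a
Taylor polynomial of $g$. By Lemma~\ref{lem:weights},
\[
  \sum_{n=0}^N\frac{|(\omega P)_n|^2}{n+1}
  \le\|\omega P\|_w^2\le\|P\|_w^2\le\|g\|_{A^2}^2 .
\]
As the order of $P$ grows, $\omega P\to f$ uniformly on $|z|=\frac34$, so
$(\omega P)_n\to f_n$ for each $n$. Hence
$\sum_{n=0}^N|f_n|^2/(n+1)\le\|g\|_{A^2}^2$. Now let $N\to\infty$.
\end{proof}

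\section{Discussion}

\subsection{In what sense are the proofs simpler?}

The proof of Theorem~\ref{thm:G} in \cite{source} keeps the whole argument of
\cite{bmmn}, including its analytic family of inverse functions, and adds three
suprema certified by interval arithmetic. The simplest alternative that we know
is the cubic scheme of \cite[Theorem~1.2]{li}. It gives a much larger gap, and
uses analytic continuation to a strip, Rouch\'e's theorem, and certified Taylor
coefficients up to degree $220$. Our proof has none of these steps. We apply
different preprocessing series to the two schemes, so the equation that makes
their mixture linear is solved by taking a sine.

For $\KK$, the proofs in \cite{source,wik1} rest on Wang's circle estimate
\cite{wang}, which involves the M\"obius pseudodistance of the annulus. The
simplest earlier proof that we know is in \cite[Sections~2--3]{wik2}. It builds an
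interpolant from an infinite Blaschke product, recovers a density by contour
integration, and checks its sign by ball arithmetic. This check is used even for
the parameter-free version, which gives $0.39$, and the radius $1/2$ is reached
there with sixteen fitted parameters. In our proof positivity comes from an
alternating sum with decreasing terms.

\subsection{What are the limitations?}

Neither theorem is a numerical record. The gap in Theorem~\ref{thm:G} is small
because we keep the signs of the coefficients of $\sin(ct)$ unchanged through
degree $19$, and those coefficients decay factorially. We have not tried to
optimize the parameters.

\section{Related Work}

\textbf{Grothendieck's constant.}
The arcsine identity and the tensor construction in Lemma~\ref{lem:round} go back
to Grothendieck \cite{groth} and Krivine \cite{krivine}. Braverman, Makarychev,
Makarychev and Naor \cite{bmmn} proved $\KG<\kri$. Three ideas in our proof come
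from their work: mixing in a second scheme with small probability, judging it by
its value at $\ii$, and finding a gain at fourth order. The value at $\ii$ is the
subject of K\"onig's extremal problem \cite{konig}. Explicit computer-assisted
bounds appear in \cite{heilman,li,saha,hjm,peng,source}, where \cite{peng}
certifies a construction of Ren. Li et al.\ \cite[Theorem~1.3]{li} also give
higher-dimensional partitions that beat hyperplanes in K\"onig's problem. We claim
no priority for rotated partitions as examples for that problem. Our contribution
is a choice of angle, and an analysis, that give an explicit gap by hand.

\medskip\noindent
\textbf{Korenblum's constant.}
Korenblum \cite{kor} conjectured that $\KK>0$, and Hayman \cite{hayman} proved it.
Wang \cite{wang} reached $0.3554$, the bound refined in \cite{source}. The closest
work to ours is Wikstr\"om's \cite{wik2}. It introduces both the use of $f/g$ as
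a contractive multiplier for the weights $1+sq^n$ and the reduction to
interpolation at the points $q^{-n}$. We add the second duality and the explicit
interpolant of Lemma~\ref{lem:interp}. Lemma~\ref{lem:weights} is a special case
of the classical exact interpolation of Hilbert norms \cite{foias,donoghue}.

\section{Conclusion}

Both bounds of \cite{source} have short proofs that can be checked by hand. A
random rotation with a rational characteristic function gives
$\KG\le\kri-10^{-17}$, and a telescoping sum of rational functions gives
$\KK\ge1/2$.

\appendix

\section{Calculations for the Grothendieck Constant}\label{app:G}

\subsection{Proof of Lemma~\ref{lem:expand}}

\paragraph{Fourier series in the angle.}
For $t\in[-1,1]$, let $h(t,\phi)=\arcsin(\sin(ct)\cos\phi)$ and $r=\tan(ct/2)$.
Differentiating, and using $\sin(ct)=2r/(1+r^2)$, we find
\begin{equation}\label{eq:dh}
  -\partial_\phi h
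  =\frac{\tau\sin\phi}{\sqrt{1+\tau^2\sin^2\phi}}
  =\frac{2r\sin\phi}{|1-r^2e^{2\ii\phi}|}.
\end{equation}
Write $(1-z)^{-1/2}=\sum b_jz^j$. Then $b_j>0$, and squaring shows that
$\sum_{j+l=d}b_jb_l=1$ for every $d\ge0$. The last expression in \eqref{eq:dh} is
the imaginary part of
$2re^{\ii\phi}(1-r^2e^{2\ii\phi})^{-1/2}(1-r^2e^{-2\ii\phi})^{-1/2}$. Expand it
and integrate from $\phi$ to $\pi/2$, where $h$ vanishes:
\[
  h(t,\phi)=2\sum_{j,l\ge0}b_jb_l\,r^{2j+2l+1}\,
  \frac{\cos((2j-2l+1)\phi)}{2j-2l+1}
  =:\sum_{k\ge1}h_k(t)\cos(k\phi).
\]
A term containing $r^n$ has frequency at most $n$, and $\|r\|<\frac12$. Therefore
\begin{equation}\label{eq:six}
  \sum_kk^6\|h_k\|\le2\sum_{n\ge1}n^52^{-n}=2164 .
\end{equation}
We have $h(t,0)=ct$, and the middle expression in \eqref{eq:dh} equals
$\tau\phi-(\tau+3\tau^3)\phi^3/6+O(\phi^5)$. Differentiating the Fourier series at
$\phi=0$ gives
\begin{equation}\label{eq:moments}
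  \sum_kh_k=ct,\qquad \sum_kk^2h_k=\tau,\qquad \sum_kk^4h_k=\tau+3\tau^3 .
\end{equation}

\paragraph{Averaging one frequency.}
Put $s=k\sqrt\lambda$, $\mu=s^2$ and $C=(1-t^2)^2$. Then
$\chi_k(t)=\E\cos(k\Theta_t)$ satisfies
\[
  \frac1{\chi_k}=\bigl(1+\mu(1+t)^2\bigr)\bigl(1+\mu(1-t)^2\bigr)
  =1+\mu M_2+\mu^2C
  =\prod_{\pm}\bigl((1\pm\ii s)^2+\mu t^2\bigr).
\]
The reciprocal of each factor on the right has norm
$\sum_{n\ge0}\mu^n/(1+\mu)^{n+1}=1$. Hence $\|\chi_k\|\le1$. Since $M_4=M_2^2-C$,
multiplying out gives
\[
  \chi_k-(1-\mu M_2+\mu^2M_4)
  =-\chi_k\bigl(\mu^3M_2(M_4-C)+\mu^4M_4C\bigr).
\]
Here $\|M_2\|=\|C\|=4$ and $\|M_4\|=\|M_4-C\|=16$. If $\mu\le\frac12$, the right
side has norm at most $64\mu^3(1+\mu)\le96\mu^3$. If $\mu\ge\frac12$, the left
side has norm at most $2+4\mu+16\mu^2\le64\mu^3$. So for every $k$,
\begin{equation}\label{eq:chi}
  \bigl\|\chi_k-(1-k^2\lambda M_2+k^4\lambda^2M_4)\bigr\|\le96\,k^6\lambda^3 .
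\end{equation}

\paragraph{Summation.}
The Fourier series converges uniformly, so $H=\sum_kh_k\chi_k$. By
\eqref{eq:six}, \eqref{eq:moments} and \eqref{eq:chi}, the stated expansion holds
with $\|\mathcal R\|\le96\cdot2164\,\lambda^3<\lambda^2/4$. \qed

\subsection{Proof of Lemma~\ref{lem:save}}

\paragraph{The coefficients of $B$.}
We have
\[
  B=M_4\sin(ct)\bigl(3\sec^2(ct)-2\bigr)
   =M_4\bigl(3\sec(ct)\tan(ct)-2\sin(ct)\bigr).
\]
This series is odd and converges for $|ct|<\pi/2$. The even derivatives of $\sec$
at $0$ are positive integers (the secant numbers). So for odd $m$ the coefficient
of $y^m$ in $\sec y\tan y$ is at least $1/m!$, and it follows that all $B_m\ge0$.
Also $M_4(3/2)<41$ and $\cos(3c/2)>\sin(0.2477)>0.245$, so that
$3\sec^2(3c/2)<50$. Hence
\begin{equation}\label{eq:B}
  \sum_mB_m(3/2)^m=B(3/2)<41\cdot48<2000 .
\end{equation}

\paragraph{Evaluation at $\ii$.}
The series $S$ is odd. For odd $m\ge1$ let $s_m=c^m/m!$, with $s_{-1}=0$, and put
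\begin{equation}\label{eq:sigma}
  \sigma_m=(-1)^{(m-1)/2}S_m
  =(1+2p\lambda)s_m-2p\lambda s_{m-2}-(-1)^{(m-1)/2}\delta B_m .
\end{equation}
Since $\sin(\ii c)=\ii$, $\cos(\ii c)=\sqrt2$ and $M_4(\ii)=-4$, we get
$B(\ii)=2\ii$. As $M_2(\ii)=0$, it follows that
$\sum\sigma_m=S(\ii)/\ii=1-2\delta$. Therefore
\[
  \|S\|=1-2\delta+2\sum_m\max(-\sigma_m,0),
\]
and it remains to bound the last sum by $\delta/2$.

\paragraph{Low degrees.}
For $m\le19$ we have
$2p\lambda s_{m-2}=2\cdot10^{-10}\,m(m-1)c^{-2}s_m\le s_m/4$. For $m\le17$,
\eqref{eq:B} and $3c/2>1.32$ give
\[
  \frac{\delta B_m}{s_m}\le2000\,\delta\,\frac{m!}{1.32^m}
  \le2\cdot10^{-13}\,\frac{17!}{1.32^{17}}<\frac34,
\]
because $17!<3.6\cdot10^{14}$ and $1.32^{17}>100$. For $m=19$ the last term of
\eqref{eq:sigma} is $+\delta B_{19}\ge0$. Thus $\sigma_m\ge0$ for all $m\le19$.

\paragraph{High degrees.}
We have $19!>10^{17}$ and $(3/2)^{21}>17^3=4913$. By \eqref{eq:B} and
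\eqref{eq:sigma},
\[
  \sum_{m\ge21}\max(-\sigma_m,0)
  \le2p\lambda\sum_{m\ge19}\frac1{m!}+2000\,(2/3)^{21}\delta
  <10^{-26}+0.41\,\delta<\frac\delta2 .
\]
This proves the lemma. \qed

\section{Calculations for the Korenblum Constant}\label{app:K}

We prove Lemma~\ref{lem:interp}. Recall that $q=\frac14$ and that $N$ is odd.
Define
\[
  R(y)=\prod_{j=0}^{N-1}\frac{1-q^jy}{1+2q^jy},
  \qquad
  \Psi(y)=\sum_{k\ge1}\bigl(1-R(q^ky)\bigr),
  \qquad
  \Phi=1-\Psi(1)+\Psi .
\]
The sum converges for every $y>0$, because $1-R(y)=O(y)$ near $0$.

\paragraph{The values.}
For $n\ge0$, telescoping gives
\[
  \Phi(q^{-n})=1+\sum_{k=0}^{n-1}\bigl(1-R(q^{-k})\bigr).
\]
If $0\le k<N$, then $R(q^{-k})=0$. If $k\ge N$, then $R(q^{-k})$ is a product of
$N$ negative factors and so is negative. Hence $\Phi(q^{-n})\ge n+1$, with
equality for $n\le N$. It remains to show that $\Phi$ has the form \eqref{eq:Phi}.

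\paragraph{The coefficients.}
The rational function $1-R$ has simple poles, is bounded at infinity, and
vanishes at $0$. Its partial fraction expansion is therefore
\[
  1-R(y)=\sum_{j=0}^{N-1}r_j\,\psi(q^jy),
  \qquad
  r_j=\frac{\prod_{0\le i<N}(1+q^{i-j}/2)}{\prod_{0\le i<N,\ i\ne j}(1-q^{i-j})}.
\]
Here $r_0>0$. For $1\le j<N$,
\[
  \frac{r_j}{r_{j-1}}
  =-\,\frac{1+4^j/2}{4^j-1}\cdot\frac{1-q^{N-j}}{1+q^{N-j}/2}\in(-1,0).
\]
So the $r_j$ alternate in sign and decrease in modulus, and their partial sums
lie in $[0,r_0]$. Collecting terms in the absolutely convergent double sum, we get
\[
  \Psi(y)=\sum_{l\ge1}m_l\,\psi(q^ly),
  \qquad m_l=\sum_{0\le j<\min(l,N)}r_j\in[0,r_0].
\]

\paragraph{The constant term.}
For $k\ge1$ we have $R(q^k)=\prod_{j=k}^{k+N-1}(1-x_j)$, where $x_j=3/(4^j+2)$.
Thus $1-R(q^k)\le\sum_{j\ge k}x_j<4^{1-k}$. For $k=1$ we separate the factor
$1-x_1=\frac12$, which gives $R(q)\ge\frac12\cdot\frac34$. Therefore
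\[
  \Psi(1)\le\frac58+\sum_{k\ge2}4^{1-k}=\frac58+\frac13<1,
\]
and $m_0=1-\Psi(1)$ is positive. \qed

\end{document}
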